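# Minimax Estimation under the Function-on-Scalar Linear Model with Unknown Measurement Error Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Corrections for covariate measurement error in function-on-scalar regression need the error covariance, or auxiliary data from which to estimate it. We determine when, and how accurately, the response curves themselves reveal it. The number of covariates is fixed, the measurement errors are classical, and the covariance of the error process is dominated by a multiple of a kernel $R$. The model is identified if no nontrivial combination of the coefficient functions lies in the reproducing kernel Hilbert space of $R$. For nondegenerate Gaussian models this condition is also necessary. Suppose that the squared kernel norms of these combinations on $d$ grid points grow at least like $d^\nu$, and that fourth moments are bounded. With $R$ known, $n$ subjects and at least $n^2$ grid points, the minimax rate is $n^{-1/2}$ for $\nu\ge1/4$ and $(n^3\log n)^{-\nu/(2-2\nu)}$ for $\nu<1/4$. We obtain the exact rate for every growing grid size, and also for unknown $R$, where the threshold becomes $1/2$. For $\nu>1/4$ and sufficiently dense grids, the estimator based on $R$ is asymptotically normal, with variance no larger than that of corrected least squares with a *known* error covariance.

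*Key words and phrases:* Cameron–Martin space, function-on-scalar regression, identifiability, measurement error, minimax rate.

## 1. Introduction

Function-on-scalar regression relates a response curve to a vector of covariates (Ramsay and Silverman, 2005). When the covariates are mismeasured, least squares is biased. Sun and Yi removed this bias with a corrected loss, and proved consistency and asymptotic normality of the resulting penalized estimator. Like other corrections of this kind (Carroll et al., 2006; Datta and Zou, 2017), theirs requires the measurement error covariance $\Sigma$, or auxiliary data for it. Their study of children's activity had neither, so they reported a sensitivity analysis. We ask whether the curves can supply the missing information.

With a scalar response and unrestricted $\Sigma$, identification rests on non-normality (Reiersøl, 1950; Ben-Moshe, 2021). Second moments give only reverse regression bounds (Klepper and Leamer, 1984), which tighten when there are several responses (Leamer, 1987). A curve consists of infinitely many responses, and a signal outside the Cameron–Martin space of the noise can be read from it without error. This fact underlies near-perfect classification of functional data (Delaigle and Hall, 2012; Berrendero et al., 2018). Chakraborty and Panaretos (2017) used a different separation of signal and noise to treat errors in a functional covariate.

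The closest techniques come from approximate factor models (Chamberlain and Rothschild, 1983; Bai and Ng, 2023), because the true covariates act as latent factors of the curve. Kelly and Pruitt (2015) extracted factors with the help of observed proxies, and Anatolyev and Mikusheva (2022) used sample splitting to handle noise in estimated loadings. We use both ideas. We know of no minimax theory for the present problem, in which the coefficient functions, the covariance of the error process and $\Sigma$ are all unknown.

Our main result is the exact minimax rate, jointly in the sample size and the grid size, under the conditions of Section 2.2. These require the coefficient functions to be rough relative to a known bound on the error process, with an exponent $\nu$ measuring the roughness. On sufficiently dense grids, root-$n$ estimation is possible exactly when $\nu\ge1/4$. Below that value, the optimal rate is attained by averaging pairs of very noisy artificial replicates built at different resolutions. We also give the identification criterion, the rate when no bound is known, and limiting distributions. A second threshold, $\nu=1/3$, governs whether the Gaussian information bound can be attained uniformly.

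Section 2 introduces the model and conditions. Section 3 constructs the estimators, and Section 4 specifies their tuning. Section 5 states the theorems, and Section 6 discusses their limits. All proofs are in the supplementary material that follows.

## 2. Function-on-Scalar Model

### 2.1 Model and Notation

We observe $n$ independent copies of $\{W,Y(t_1),\dots,Y(t_m)\}$, where

$$
Y(t)=\beta(t)^\top X+\varepsilon(t),\qquad W=X+U. \tag{2.1}
$$

Here $X,U\in\mathbb R^p$ and the process $\varepsilon$ are mutually independent and have mean zero. The surrogate $W$ is denoted $X^*$ by Sun and Yi. Write

$$
\Sigma=\operatorname{Cov}(U),\quad \Sigma_X=\operatorname{Cov}(X),\quad \Omega=\Sigma_X^{-1},\quad \sigma^2(t)=\operatorname{Var}Y(t),
$$

and let $C_\varepsilon$ be the covariance kernel of $\varepsilon$. All of these are unknown.

The grid is the initial segment of a sequence $t_1,t_2,\dots$, and functions are identified with their restrictions to this sequence. Throughout, $p$ is fixed and $m=m_n\to\infty$ at an arbitrary rate. Put $\mathbf t_d=(t_1,\dots,t_d)$, and let $\beta(\mathbf t_d)$ be the $p\times d$ matrix of coefficient values. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

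### 2.2 Regularity Conditions

Let $R$ be a kernel whose matrices $R_d=\{R(t_j,t_k)\}_{j,k\le d}$ are positive definite. We call $R$ an *envelope* if $C_\varepsilon\preceq KR$ for some constant $K$. Its reproducing kernel Hilbert space $\mathcal H(R)$ consists of the functions $g$ with $\sup_d g(\mathbf t_d)^\top R_d^{-1}g(\mathbf t_d)<\infty$. For $R=C_\varepsilon$, this is the Cameron–Martin space. Define the nondecreasing matrices

$$
J_d=\beta(\mathbf t_d)R_d^{-1}\beta(\mathbf t_d)^\top .
$$

For $\nu>0$ and $K\ge p$, let $\mathcal P(R,\nu,K)$ be the class of models satisfying:

* **A.** $\mathbb E\|X\|^4+\mathbb E\|U\|^4\le K$ and $\Sigma_X\succeq K^{-1}I$.
* **B.** $\mathbb E\{h^\top\varepsilon(\mathbf t_m)\}^4\le K^2(h^\top R_mh)^2$ for all $h\in\mathbb R^m$.
* **C.** $J_d\succeq K^{-1}d^\nu I$ for $K\le d\le m$.

Condition B is only an upper bound. It specifies neither the eigenvalues nor the eigenfunctions of $C_\varepsilon$. An unknown envelope is described by the class $\mathcal Q(\nu,K)=\bigcup_R\mathcal P(R,\nu,K)$.

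**Example 1.** Let $R(s,t)=1\{s=t\}$. For Gaussian errors, Condition B bounds the largest eigenvalue of their covariance matrix on the grid. If the grid is equidistributed on $[0,1]$ and the $\beta_j$ are continuous and linearly independent, Condition C holds with $\nu=1$. The same is true after adding a continuous finite-rank covariance kernel to $R$, provided the $\beta_j$ are linearly independent modulo its range.

**Example 2.** Let $R(s,t)=1+\min(s,t)$, with grid $0,1,\frac12,\frac14,\frac34,\dots$. Condition B covers Brownian and Ornstein–Uhlenbeck errors. For $d=2^l+1$,

$$
v^\top J_dv=\{v^\top\beta(0)\}^2+2^l\sum_{k=1}^{2^l}\big[v^\top\{\beta(k2^{-l})-\beta((k-1)2^{-l})\}\big]^2 .
$$

Suppose the mean squared increment is at least a constant times $2^{-2bl}$, uniformly over unit vectors $v$ and large $l$, with $b<1$. Then Condition C holds with $\nu=2-2b$. Piecewise Lipschitz coefficients, each with a jump at a location of its own, have $b=1/2$. The threshold $\nu=1/4$ corresponds to $b=7/8$, so it allows coefficients considerably smoother than Brownian paths.

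## 3. Measurement Error and Its Correction

### 3.1 Measurement Error Effects

The observable second moments are

$$
\begin{gathered}
\operatorname{Cov}(W)=\Omega^{-1}+\Sigma,\qquad \gamma(t)=\operatorname{Cov}\{W,Y(t)\}=\Omega^{-1}\beta(t),\\
\operatorname{Cov}\{Y(s),Y(t)\}=\gamma(s)^\top\Omega\gamma(t)+C_\varepsilon(s,t).
\end{gathered}\tag{3.1}
$$

Since $\beta=\Omega\gamma$, the task is to learn $\Omega$. A change in $\Omega$ can be concealed only by an opposite change in $C_\varepsilon$, and the envelope limits such changes.

### 3.2 Reverse Regression

Let $\mathbf W$ be the $n\times p$ matrix of surrogates, and put $d=\min(m,\lfloor n/2\rfloor)$. Let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of the observed columns $Y(t_1),\dots,Y(t_d)$. Define

$$
\tilde\Sigma=\frac{\mathbf W^\top\Pi\mathbf W}{\operatorname{tr}\Pi},\qquad
\tilde\beta(t)=(\mathbf W^\top\mathbf W-n\tilde\Sigma)^{-1}\sum_{i=1}^nW_iY_i(t).
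$$

These estimators do not use $R$, but they use fewer grid points than there are subjects.

### 3.3 Replicates Constructed from the Response

Split the subjects into three folds $I_1,I_2,I_3$ of equal size $N$, discarding at most two. For variables $A,B$, write $S^{(a)}_{AB}=N^{-1}\sum_{i\in I_a}A_iB_i^\top$, and omit the superscript when $a=3$. For $i\in I_3$ and $a=1,2$, set

$$
V_i^{a,d}=S^{(a)}_{W,Y(\mathbf t_d)}R_d^{-1}Y_i(\mathbf t_d).
$$

Up to a linear transformation, this is a noisy measurement of $X_i$ that does not involve $U_i$. With $V=V^{1,d}$ and $V'=V^{2,d'}$, define

$$
\hat\Omega(d,d')=S_{VW}^{-1}S_{VV'}S_{WV'}^{-1}. \tag{3.2}
$$

This is the three-indicator formula of factor analysis (see Anderson and Rubin, 1956). It is invariant under invertible linear transformations of $V$ and of $V'$. Training the two replicates on separate folds follows the double cross-fitting idea of Newey and Robins (2018).

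Given integers $D$ and $q$, we average over pairs of resolutions with product $D^2$:

$$
\hat\Omega=\frac1q\sum_{j=0}^{q-1}\hat\Omega(2^{-j}D,\,2^jD). \tag{3.3}
$$

The proposed estimators $\hat\beta(t)$ and $\hat\Sigma$ are the averages of $\hat\Omega S_{W,Y(t)}$ and $S_{WW}-\hat\Omega^{-1}$ over the three cyclic rotations of the folds.

We also consider an instrumental variable version $\check\beta(t)$. It is the average over rotations of $S_{VW}^{-1}S_{V,Y(t)}$, with $V=V^{1,\min(m,n^3)}$. Any estimator is set to zero if a required inverse does not exist.

## 4. Computation and Tuning Parameters

All the estimators have closed forms. Put $\bar m=\min(m,n^2)$. For $\nu<1/4$, also put

$$
D_0=n^{3/(2-2\nu)},\qquad \Lambda=1+\max\{0,\log(\bar m/D_0)\}.
$$

The parameters in (3.3) are chosen as follows.

* If $\nu\ge1/4$, or if $\nu<1/4$ and $\bar m<4D_0$, take $q=1$ and $D=\bar m$.
* Otherwise take $q=\lfloor\log_4(\bar m/D_0)\rfloor$, and let $D$ be the largest power of two not exceeding $(n^3q)^{1/(2-2\nu)}$.

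In the second case the largest resolution is at most $q2^{q-1}D_0\le\bar m$. The smallest is at least $2^{-q}D_0$, which tends to infinity. Thus (3.3) is well defined. The choice never involves $K$, and it is the same for all $\nu\ge1/4$.

## 5. Theoretical Properties

We begin with identification. Call $\beta$ *rough for $R$* if $v^\top\beta\notin\mathcal H(R)$ for every $v\ne0$.

**Theorem 1.** *Consider the models (2.1) that have envelope $R$ and satisfy Condition A for some $K$.*

*(i) If $\beta$ is rough for $R$, then $\tilde\Sigma$ and $\tilde\beta(t_k)$ are consistent, for each $k$. Every such model with the same observable law has the same $(\beta,\Sigma)$.*

*(ii) If the model is Gaussian, $\Sigma\succ0$, and $\beta\ne0$ is not rough for $R$, then another such model has the same observable law and a different $\beta$.*

The next theorem is the main result. Define

$$
r_{n,m}=\begin{cases}
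m^{-\nu}+n^{-1/2},&\nu\ge1/4,\\[2pt]
m^{-\nu}+(n^3\Lambda)^{-\nu/(2-2\nu)},&0<\nu<1/4.
\end{cases}
$$

In the second case, $\Lambda\asymp\log n$ when $m\ge n^2$. Below, $K_0$ is a constant depending only on $p$ and $\nu$.

**Theorem 2.** *(i) Uniformly over $\mathcal P(R,\nu,K)$ and $k\le m$,*

$$
\|\hat\Sigma-\Sigma\|=O_p(r_{n,m}),\qquad \|\hat\beta(t_k)-\beta(t_k)\|=O_p\{r_{n,m}\,\sigma(t_k)\}.
$$

*(ii) If $K\ge K_0$, there is $c>0$ such that, for all large $n$ and all estimators $\bar\Sigma$ and $\bar\beta$,*

$$
\sup_P P(\|\bar\Sigma-\Sigma\|\ge c\,r_{n,m})\ge\tfrac14,\qquad
\sup_P P\{\|\bar\beta(t_1)-\beta(t_1)\|\ge c\,r_{n,m}\,\sigma(t_1)\}\ge\tfrac14 .
$$

*The suprema are over the Gaussian members of $\mathcal P(R,\nu,K)$.*

Without a known envelope, grid points beyond the first $n$ do not improve the worst-case rate.

**Theorem 3.** *Both parts of Theorem 2 hold for the class $\mathcal Q(\nu,K)$, with estimators $(\tilde\Sigma,\tilde\beta)$ and rate $n^{-1/2}+\min(m,n)^{-\nu}$.*

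We turn to limiting distributions at a fixed grid point $t$. A sequence of models in $\mathcal P(R,\nu,K)$ is *stable* if $\Sigma_X$, $\Sigma$, $\beta(t)$ and $C_\varepsilon(t,t)$ converge. At the limiting values, put

$$
\mathcal V_2=\{C_\varepsilon(t,t)+\beta(t)^\top\Sigma\beta(t)\}\,\Omega,\qquad
\mathcal V_1=\mathcal V_2+C_\varepsilon(t,t)\,\Omega\Sigma\Omega .
$$

**Theorem 4.** *(i) If $\nu>1/4$ and $m^{2\nu}/n\to\infty$, then $\sqrt n\{\hat\beta(t)-\beta(t)\}\xrightarrow{d}N(0,\mathcal V_1)$ along every stable sequence.*

*(ii) If $\nu>1/3$ and $m^{\nu}/n\to\infty$, then $\sqrt n\{\check\beta(t)-\beta(t)\}\xrightarrow{d}N(0,\mathcal V_2)$ along every stable sequence. At a fixed Gaussian model with $\Sigma\succ0$, no regular estimator has a smaller asymptotic covariance, even if $\Sigma$ and $C_\varepsilon$ are known.*

*(iii) Let $\nu<1/3$, $K\ge K_0$ and $t=t_1$. For every estimator $\bar\beta$ and all $x,\epsilon>0$, there is a stable Gaussian sequence with $(\mathcal V_1)_{11}=\frac53(\mathcal V_2)_{11}>0$ along which*

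$$
\limsup_n P\{\sqrt n\,|\bar\beta_1(t)-\beta_1(t)|\le x(\mathcal V_1)_{11}^{1/2}\}\le P\{|N(0,1)|\le x\}+\epsilon .
$$

**Remark 1.** Corrected least squares with known $\Sigma$ has influence function

$$
\Omega\{W\varepsilon(t)-XU^\top\beta(t)-(UU^\top-\Sigma)\beta(t)\}.
$$

Its asymptotic covariance is $\mathcal V_1+\Omega\operatorname{Cov}\{UU^\top\beta(t)\}\Omega$, which corresponds to formula (5.25) of Sun and Yi before spline smoothing. Theorem 4(i) removes the fourth-moment term of that formula, and Theorem 4(ii) also removes the term containing $\Omega\Sigma\Omega$. Neither estimator uses $\Sigma$.

**Remark 2.** Apart from the parametric term, the error bound for (3.3) has two parts. Correlation between the errors of the two replicates contributes $D^{-\nu}$. Learning the replicates contributes $D^{1-2\nu}(n^3q)^{-1/2}$. Their balance gives the threshold $1/4$, and averaging over resolutions gives the logarithmic gain. The elbow resembles the one for quadratic functionals (Bickel and Ritov, 1988), although the exponent is different. It matters only on very dense grids: for $m\le n^{3/2}$, the rate is $n^{-1/2}+m^{-\nu}$ for every $\nu$.

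**Remark 3.** Error-free covariates need no roughness. Add $\alpha(t)^\top A$ to (2.1), where $A\in\mathbb R^{p'}$ is observed and has a finite nonsingular second moment matrix. Suppose $X-BA$, $U$ and $\varepsilon$ are centered Gaussian and independent of $A$, for some matrix $B$. Projecting the sample onto an orthonormal basis of the complement of the columns of $A$ leaves $n-p'$ independent observations from (2.1), with covariate $X-BA$.

Assume this reduced model satisfies Conditions A–C and has bounded $\sigma$. Regressing $Y(t)-\hat\beta(t)^\top W$ on $A$ then estimates $\alpha$ with root mean square error $O_p(r_{n,m})$ on the grid, by (S7) below. Thresholding the root mean squares at $\lambda\to0$, with $\lambda/r_{n,m}\to\infty$, selects the active components of $A$ consistently, provided their root mean squares stay away from zero.

## 6. Discussion

When the coefficient functions are rough relative to the error process, the response curve can take the place of a replicate measurement of the covariates. Theorems 2 and 3 give the accuracy of this substitution with and without a known envelope.

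The roughness assumption is substantive. By (3.1), the data cannot exclude an additional error component proportional to $\beta$ when $\Sigma\succ0$, so the envelope needs subject-matter support. Roughness also requires every error-prone covariate to be active, and Theorem 1(ii) shows that this cannot be avoided in Gaussian models with unrestricted $\Sigma$. We have not treated diverging $p$, adaptation to $\nu<1/4$, or the boundary case $\nu=1/3$ for efficiency, and we report no numerical study.

## Supplementary Material

Constants $C,c$ depend only on $p,\nu,K$, and all $O_p$ bounds are uniform over the class. In the proof of Theorem 4, they may also depend on $R(t,t)$ and on a bound for $\beta(t)$.

### S1. Preliminaries

Write $R_m=LL^\top$ with $L$ lower triangular, and set

$$
Z=L^{-1}Y(\mathbf t_m)=\Theta X+e .
$$

If $P_d$ projects onto the first $d$ coordinates, then $J_d=\Theta^\top P_d\Theta$. When $J_d$ is invertible, define

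$$
\bar X_d=J_d^{-1}\Theta^\top P_dZ=X+\eta_d,\qquad Q_d=P_d-P_d\Theta J_d^{-1}\Theta^\top P_d .
$$

The matrix $Q_d$ is an orthogonal projection of rank at most $d$, with $\Theta^\top Q_d=0$. Moreover, $P_dZ=P_d\Theta\bar X_d+Q_de$.

The envelope gives $\operatorname{Cov}(e)\preceq KI$, so $\mathbb E\|\eta_d\|^2\le K\operatorname{tr}J_d^{-1}$. Condition B reads $\mathbb E(h^\top e)^4\le K^2\|h\|^4$. Together with Condition C, it implies

$$
\mathbb E\|\eta_d\|^4\le Cd^{-2\nu},\qquad
\mathbb E(e^\top Ae)^2\le K^2\operatorname{rank}(A)^2\quad\text{if }\|A\|_{\rm op}\le1. \tag{S1}
$$

The second bound follows from the singular value decomposition and the Minkowski and Cauchy–Schwarz inequalities.

### S2. Proof of Theorem 1 and of the Upper Bound in Theorem 3

Bold letters denote data matrices. Since $\bar X_d$ is linear in $Y(\mathbf t_d)$, we have $\Pi\mathbf W=\Pi(\mathbf U-\boldsymbol\eta_d)$. Also, $\operatorname{tr}\Pi\ge n/2$, and $\mathbf U$ is independent of $(\Pi,\boldsymbol\eta_d)$.

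Given $\Pi$, the matrix $\mathbf U^\top\Pi\mathbf U$ has mean $(\operatorname{tr}\Pi)\Sigma$, and its entries have variance at most $C\|\Pi\|^2\le Cn$. Both $\mathbb E\|\mathbf U^\top\Pi\boldsymbol\eta_d\|^2$ and $\mathbb E\|\Pi\boldsymbol\eta_d\|^2$ are at most $Cn\operatorname{tr}J_d^{-1}$. Hence

$$
\tilde\Sigma-\Sigma=O_p(n^{-1/2}+\operatorname{tr}J_d^{-1}). \tag{S2}
$$

Condition A and independence give

$$
\|\gamma(t)\|\le C\sigma(t),\qquad \mathbb E\|WY(t)\|^2\le C\sigma^2(t). \tag{S3}
$$

Therefore $\tilde\beta(t)$ inherits the rate (S2), multiplied by $\sigma(t)$, whenever that rate tends to zero. This proves the upper bound in Theorem 3.

Suppose $\beta$ is rough. For each $x$, the compact sets $\{v:\|v\|=1,\ v^\top J_dv\le x\}$ decrease to the empty set. Thus $\operatorname{tr}J_d^{-1}\to0$, and consistency follows. An observationally equivalent model has coefficient $\Omega'\gamma$ with $\Omega'$ invertible, so it is rough too. The estimators are consistent under both models, which proves Theorem 1(i).

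For (ii), let $g=v^\top\beta\in\mathcal H(R)$ with $v\ne0$. Put $w=\Omega v$, so that $w^\top\gamma=g$.

* If $g\ne0$, take $\Omega'=\Omega-sww^\top$ and $C_\varepsilon'=C_\varepsilon+s\,g\otimes g$. Since $g\otimes g\preceq\|g\|_{\mathcal H(R)}^2R$, the kernel $R$ remains an envelope.
* If $g=0$, choose $z$ with $z^\top\gamma\ne0$, and take $\Omega'=\Omega+s(wz^\top+zw^\top)$ and $C_\varepsilon'=C_\varepsilon$.

For small $s>0$, both $\Omega'$ and $\Sigma'=\operatorname{Cov}(W)-\Omega'^{-1}$ are positive definite. The Gaussian model with $\beta'=\Omega'\gamma\ne\beta$ has the same moments (3.1), and hence the same observable law. ∎

### S3. Proofs of Theorem 2(i) and Theorem 4(i)–(ii)

Let $\mathcal D$ be the set of resolutions in (3.3), assumed to lie in $[K,m]$. Define

$$
\epsilon_n=\sum_{d\in\mathcal D}\Big(\frac{d^{-\nu/2}}{\sqrt n}+\frac{d^{1/2-\nu}}n\Big),\qquad
\Omega^\circ=S_{XW}^{-1}S_{XX}S_{WX}^{-1}.
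$$

**Lemma 1.** *If $q\le n$ and $\sqrt q\,\epsilon_n\to0$, then*

$$
\hat\Omega-\Omega^\circ=O_p\big\{\epsilon_n+D^{-\nu}+D^{1-2\nu}(n^3q)^{-1/2}\big\}.
$$

*Proof.* **Normalization.** For $a=1,2$, put $\Xi_a=S^{(a)}_{eW}$ and $G_{a,d}=S^{(a)}_{W\bar X_d}$. Independence of $e$ and $W$ gives, for every fixed matrix $A$,

$$
\mathbb E\|\Xi_a^\top A\|^2\le Cn^{-1}\|A\|^2. \tag{S4}
$$

On each fold, $S_{\eta_dW}$ and $S_{\eta_dX}$ have $L^2$ norm at most $Cn^{-1/2}d^{-\nu/2}$. These bounds are summable over the geometric set $\mathcal D$, so

$$
\max_{a,d}\|G_{a,d}-\Sigma_X\|=O_p(n^{-1/2}).
$$

The decomposition of $P_dZ$ in Section S1 yields

$$
V^{a,d}=G_{a,d}J_d\bar X_d+\Xi_a^\top Q_de .
$$

By the invariance of (3.2), we may replace this replicate by

$$
X+\eta_d+\rho_{a,d},\qquad \rho_{a,d}=J_d^{-1}G_{a,d}^{-1}\Xi_a^\top Q_de .
$$

**Terms with at most one factor $\rho$.** Let $T$ be a fixed function of one subject's variables, with $\mathbb E\|T\|^4\le C$. By (S1),

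$$
\mathbb E\|Q_dS_{eT}\|^2\le\|\mathbb E\,eT^\top\|^2+N^{-1}\mathbb E(\|Q_de\|^2\|T\|^2)\le C(1+d/n).
$$

The folds are independent, so (S4) gives

$$
\mathbb E\|\Xi_a^\top Q_dS_{eT}\|\le C(n^{-1/2}+\sqrt d/n). \tag{S5}
$$

Use the subscript $j$ for the first replicate in the $j$th pair of (3.3), and add a prime for the second. Apply (S5) with $T=W$ and with $T$ equal to the $\bar X$ of the other replicate, and sum over $\mathcal D$. Simultaneously in $j$,

$$
\begin{gathered}
S_{V_jW}=S_{XW}+O_p(\epsilon_n),\qquad S_{WV_j'}=S_{WX}+O_p(\epsilon_n),\\
S_{V_jV_j'}=S_{XX}+S_{\eta_j\eta_j'}+S_{\rho_j\rho_j'}+O_p(\epsilon_n).
\end{gathered}
$$

The two resolutions in each pair have product $D^2$. Hence (S1) gives $q^{-1}\sum_j\|S_{\eta_j\eta_j'}\|=O_p(D^{-\nu})$.

**The term with two factors $\rho$.** For fixed numbers $|c_j|\le1$, let $A_c=\sum_jc_jQ_jS_{ee}Q_j'$. Its mean has norm at most $K\sum_j(2^{-j}D)^{1/2}\le C\sqrt D$. The ranks of $Q_jQ_k$ and $Q_j'Q_k'$ have product at most $D^22^{-|j-k|}$. By (S1),

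$$
\begin{aligned}
\mathbb E\|A_c-\mathbb EA_c\|^2
&\le\frac1N\sum_{j,k}|c_jc_k|\;\mathbb E\big|(e^\top Q_jQ_ke)(e^\top Q_j'Q_k'e)\big|\\
&\le\frac{K^2D^2}N\sum_{j,k}|c_jc_k|2^{-|j-k|}\le\frac{CD^2}n\sum_jc_j^2 .
\end{aligned}
$$

Two applications of (S4) now give

$$
\mathbb E\|\Xi_1^\top A_c\Xi_2\|^2\le C\Big(\frac D{n^2}+\frac{D^2}{n^3}\sum_jc_j^2\Big). \tag{S6}
$$

Put $\phi_q=D^{-2\nu}\{\sqrt D/n+D(n^3q)^{-1/2}\}$. Taking a single nonzero $c_j$ shows that $q^{-1}\sum_j\|S_{\rho_j\rho_j'}\|=O_p(\phi_1)$. It also shows that replacing every $G_{a,d}$ by $\Sigma_X$ changes $q^{-1}\sum_jS_{\rho_j\rho_j'}$ by $O_p(n^{-1/2}\phi_1)$.

After this replacement, each entry of the average is a sum of $p^2$ terms. Each term is $CD^{-2\nu}/q$ times an entry of some $\Xi_1^\top A_c\Xi_2$, with deterministic $|c_j|\le1$. By (S6), the average is $O_p(\phi_q+n^{-1/2}\phi_1)$.

Substituting into (3.2) and averaging, we obtain

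$$
\hat\Omega-\Omega^\circ=O_p\{\epsilon_n+D^{-\nu}+\phi_q+(n^{-1/2}+\epsilon_n)\phi_1\}.
$$

Since $\phi_1\le\sqrt q\,\phi_q$ and $D^{1/2-2\nu}/n\le\epsilon_n$, the lemma follows. ∎

*Proof of Theorem 2(i).* If $\nu\ge1/4$, then $q=1$ and $D=\bar m\le n^2$. Both $\epsilon_n$ and $D^{1-2\nu}n^{-3/2}$ are $O(n^{-1/2})$, and $D^{-\nu}\le r_{n,m}$.

If $\nu<1/4$, the largest resolution lies in $[D,n^2]$. Summing geometric series gives $\epsilon_n\le C(n^{-1/2}+D^{-\nu})$. The choices in Section 4 ensure that $\sqrt q\,\epsilon_n\to0$ and

$$
D^{1-2\nu}(n^3q)^{-1/2}\le CD^{-\nu}\le Cr_{n,m}.
$$

In both cases $\Omega^\circ-\Omega=O_p(n^{-1/2})$ and $n^{-1/2}\le Cr_{n,m}$. Thus $\hat\Omega-\Omega=O_p(r_{n,m})$, which gives the bound for $\hat\Sigma$. For each rotation,

$$
\hat\Omega S_{W,Y(t)}-\beta(t)=(\hat\Omega-\Omega)\gamma(t)+\hat\Omega\{S_{W,Y(t)}-\gamma(t)\}. \tag{S7}
$$

With (S3), this gives the pointwise bound and its root mean square version. ∎

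*Proof of Theorem 4(i).* Here $D=\bar m$. Because $\nu>1/4$ and $m^{2\nu}/n\to\infty$, every term in Lemma 1 is $o(n^{-1/2})$. Moreover,

$$
\Omega^\circ S_{W,Y(t)}=\beta(t)-S_{XW}^{-1}S_{XU}\beta(t)+\Omega^\circ S_{W,\varepsilon(t)}.
$$

After averaging over rotations, $\hat\beta(t)$ is asymptotically linear with influence function $\Omega\{W\varepsilon(t)-XU^\top\beta(t)\}$. Its fourth moment is bounded and its covariance tends to $\mathcal V_1$. Lyapunov's theorem applies. ∎

*Proof of Theorem 4(ii).* Put $d=\min(m,n^3)$ and $T=\varepsilon(t)-U^\top\beta(t)$. Then

$$
S_{VW}^{-1}S_{V,Y(t)}-\beta(t)=S_{VW}^{-1}S_{VT}.
$$

Normalize $V$ as in Lemma 1. By (S1) and (S5), both $S_{VT}-S_{XT}$ and $S_{VW}-S_{XW}$ are

$$
O_p(d^{-\nu/2}+d^{1/2-\nu}/n)=o_p(n^{-1/2}).
$$

The influence function is therefore $\Omega XT$, and Lyapunov's theorem gives the limit.

For the information bound, put $\tau^2=\operatorname{Var}T$. For small $h\in\mathbb R^p$, consider the submodel

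$$
W=\{I-\Sigma\beta(t)h^\top\}\xi+U,\qquad Y(\cdot)=\{\beta(\cdot)+hC_\varepsilon(\cdot,t)\}^\top\xi+\varepsilon(\cdot),
$$

where $\xi\sim N(0,\Sigma_X)$. It keeps $\Sigma$ and $C_\varepsilon$ fixed. It satisfies Conditions A–C with a larger $K$, since $\|\operatorname{Cov}\{e,\varepsilon(t)\}\|$ is bounded. Its coefficient at $t$ is $\beta(t)+\tau^2h+O(\|h\|^2)$.

Even when $\xi$ is observed, the score at zero is $\xi T$ for every $m$, with information $\tau^2\Sigma_X$. The convolution theorem (van der Vaart, 1998, Theorem 8.8) bounds the covariance of regular estimators below by $\tau^2\Omega=\mathcal V_2$. ∎

### S4. A Comparison Inequality

Partition the coordinates into blocks $B_j=\{2^j,\dots,2^{j+1}-1\}$, for $0\le j\le M$. Let $u_j\in\mathbb R^{2^j}$ be either a fixed unit vector, or a random vector drawn once, independently, from $N(0,2^{-j}I)$. Let $(W,F_0,\dots,F_M)$ be a centered Gaussian vector with scalar components. Given the $u_j$, we observe $n$ independent copies of

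$$
W,\qquad Z_{B_j}=u_jF_j+g_j\quad(0\le j\le M), \tag{S8}
$$

where the $g_j$ are independent standard Gaussian vectors.

**Lemma 2.** *Consider two nonsingular covariance matrices for $(W,F_0,\dots,F_M)$ with the same first row and with $\operatorname{Var}F_j\le v_j$. Let $\Delta_{jk}$ be the difference between their values of $\operatorname{Cov}(F_j,F_k)$. Put $\iota_j=1$ if $u_j$ is fixed, and $\iota_j=nv_j2^{-j}$ if it is random. After the $u_j$ are integrated out, the total variation distance between the two laws of the sample satisfies*

$$
\mathrm{TV}^2\le Cn\sum_{j,k}\Delta_{jk}^2\iota_j\iota_k+Cn\sum_j2^{-j}\Delta_{jj}^2 ,
$$

*where $C$ is universal.*

*Proof.* Let $f_j\in\mathbb R^n$ collect the values of $F_j$. Given these vectors, the blocks are independent, with densities $p_j(\cdot\mid f_j)$. Define

$$
s_j=\frac{\nabla p_j}{p_j},\qquad \ell_j=\frac{\nabla^2p_j}{p_j},
$$

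where the gradient and Laplacian act on $f_j$. Both have conditional mean zero. We claim that

$$
\mathbb E(s_js_j^\top\mid f_j)\preceq\kappa_jI,\qquad \mathbb E(\ell_j^2\mid f_j)\le6n\kappa_j^2+2n2^{-j}, \tag{S9}
$$

where $\kappa_j=1$ for fixed $u_j$ and $\kappa_j=2\|f_j\|^22^{-j}$ for random $u_j$.

For fixed $u_j$, we have $s_j\sim N(0,I_n)$ and $\ell_j=\|s_j\|^2-n$, so (S9) holds.

For random $u_j$, write $d=2^j$ and $f=f_j$. The block consists of $d$ independent $N(0,\Gamma)$ columns, where $\Gamma=I+ff^\top/d$. Denote their joint density by $p_\Gamma$. For symmetric $A$, put $\tilde A=\Gamma^{-1/2}A\Gamma^{-1/2}$ and

$$
\mathsf D_k[A]=\partial_x^kp_{\Gamma+xA}\big|_{x=0}\big/p_\Gamma .
$$

A Gaussian integral, familiar from covariance lower bounds (e.g., Cai et al., 2015), gives for small $x,y$

$$
\int\frac{p_{\Gamma+xA}\,p_{\Gamma+yB}}{p_\Gamma}=\det(I-xy\tilde A\tilde B)^{-d/2}.
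$$

Differentiating at zero shows that $\mathsf D_1[A]$ and $\mathsf D_2[B]$ are orthogonal, and that

$$
\mathbb E\,\mathsf D_1[A]^2=\frac d2\|\tilde A\|^2,\qquad
\mathbb E\,\mathsf D_2[A]\mathsf D_2[B]=\frac{d^2}2(\operatorname{tr}\tilde A\tilde B)^2+d\operatorname{tr}\{(\tilde A\tilde B)^2\}.
$$

For a unit vector $h$, we have $h^\top s_j=\mathsf D_1[A_h]$ with $A_h=(fh^\top+hf^\top)/d$. Since $\Gamma\succeq I$, the first part of (S9) follows.

Next choose an orthonormal basis $h_1,\dots,h_n$ with $f$ parallel to $h_1$. The chain rule gives

$$
\ell_j=\mathsf D_1[2I/d]+\sum_i\mathsf D_2[A_{h_i}].
$$

Here $\tilde A_{h_i}=\alpha_i(h_1h_i^\top+h_ih_1^\top)$ with $|\alpha_i|\le\|f\|/d$. For $i\ne k$, the product $\tilde A_{h_i}\tilde A_{h_k}$ has zero trace and zero square. All the summands are therefore orthogonal, and

$$
\mathbb E(\ell_j^2\mid f)\le\frac{2n}d+n(8d^2+16d)\frac{\|f\|^4}{d^4}.
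$$

This proves (S9).

We now use Gaussian interpolation (Slepian, 1962). Join the two covariance matrices by a line segment indexed by $x\in[0,1]$. Let $\varphi_x$ be the density of the $n$ copies of $(W,F)$. Since the first row is constant,

$$
\partial_x\varphi_x=\tfrac12\sum_{j,k}\Delta_{jk}\,\nabla_{f_j}\!\cdot\!\nabla_{f_k}\varphi_x .
$$

The observed density is $\int\varphi_x\prod_jp_j\,df$. For fixed data, the $p_j$ and their derivatives grow at most polynomially in $f$, so we may integrate by parts twice. The derivative of the observed density is then $\int T\varphi_x\prod_jp_j\,df$, where

$$
T=\tfrac12\sum_j\Delta_{jj}\ell_j+\sum_{j<k}\Delta_{jk}s_j^\top s_k .
$$

Consequently, $\mathrm{TV}\le\frac12\int_0^1(\mathbb E_xT^2)^{1/2}dx$.

Given $f$, distinct terms of $T$ are orthogonal. Indeed, they involve different sets of independent blocks and are centered in each block. Also, $\mathbb E\{(s_j^\top s_k)^2\mid f\}\le n\kappa_j\kappa_k$ for $j\ne k$. Finally, $\mathbb E_x\|f_j\|^4\le3n^2v_j^2$, so $\mathbb E_x\kappa_j^2\le12\iota_j^2$. The lemma follows from (S9) and the Cauchy–Schwarz inequality. ∎

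### S5. Proofs of the Lower Bounds

We construct $Z$ and set $Y(\mathbf t_m)=LZ$. In particular, $Y(t_1)=R(t_1,t_1)^{1/2}Z_1$, and we rescale so that $R(t_1,t_1)=1$.

It suffices to treat $p=1$. For general $p$, place the one-covariate construction on coordinates $1,p+1,2p+1,\dots$. For $2\le a\le p$, let the $k$th coordinate in residue class $a$ be $k^{(\nu-1)/2}X_a$ plus standard Gaussian noise, with $X_a$ and $U_a$ independent and standard Gaussian. These additional variables are ancillary. The matrix $J_d$ is diagonal, and Condition C holds after enlarging $K_0$.

Take $M=\lfloor\log_2m\rfloor$, $u_0=1$ and $a_j=2^{j\nu/2}$. The data are then a subset of (S8). Call $u$ *good* if $A^{-1}\le\|u_j\|^2\le A$ for every $j$. By chi-squared tail bounds, a universal $A$ makes the probability of this event at least $0.95$. The probability tends to one if only the blocks $j>l$ are random and $l\to\infty$.

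*Proof of Theorem 2(ii).* For an integer $l\ge0$, define

$$
H_{jk}=a_ja_k1\{j+k\le2l\}.
$$

Its row sums are at most $C2^{l\nu}$. Thus $\delta=c_02^{-l\nu}$ satisfies $\delta\le1$ and $\delta\|H\|_{\rm op}\le1/2$ for small $c_0$.

For $\omega\in\{1,1+\delta\}$, take independent variables

$$
X\sim N(0,\omega^{-1}),\qquad U\sim N(0,2-\omega^{-1}),\qquad \chi\sim N\{0,I-(\omega-1)H\},
$$

and set $W=X+U$ and $F_j=\omega a_jX+\chi_j$ in (S8). Given $u$, this is model (2.1) with

$$
\Theta_{B_j}=\omega a_ju_j,\qquad e_{B_j}=u_j\chi_j+g_j .
$$

For good $u$, we have $\operatorname{Cov}(e)\preceq(1+3A/2)I$. The last complete block among the first $d$ coordinates gives $J_d\ge(d/4)^\nu/A$. Hence the model belongs to the class when $K\ge K_0$.

The parameters $\beta(t_1)=\omega$ and $\Sigma=2-\omega^{-1}$ do not depend on $u$. Each differs by at least $\delta/2$ between the hypotheses, and $\sigma(t_1)$ is bounded. Suppose the two mixtures satisfy $\mathrm{TV}\le0.2$. Then any estimator of either parameter has error at least $\delta/4$ with probability at least $0.4$ under one mixture. For some good $u$, that probability is at least $0.35$.

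Under both hypotheses, $\operatorname{Var}W=2$ and $\operatorname{Cov}(W,F_j)=a_j$. Lemma 2 applies with

$$
v_j=3a_j^2,\qquad \Delta_{jk}=\delta a_ja_k1\{j+k>2l\}.
$$

We treat the terms of $r_{n,m}$ separately.

*The term $m^{-\nu}$.* Take $l=M$. Then $\Delta=0$ and $\delta\ge c_0m^{-\nu}$.

*The term $(n^3\Lambda)^{-\nu/(2-2\nu)}$, for $\nu<1/4$.* Make $u_j$ random for every $j\ge1$. Let $l$ be the smallest integer with $2^{l(2-2\nu)}\ge n^3\Lambda$, so that $\delta$ has the required order. If $l\ge M$, then $\Delta=0$. Otherwise, Lemma 2 gives

$$
\mathrm{TV}^2\le C\delta^2n^3\sum_{j+k>2l}2^{-(j+k)(1-2\nu)}+C\delta^2n\sum_{j>l}2^{-j(1-2\nu)} .
$$

For $i\ge1$, at most $\min\{2l+i+1,\,2(M-l)\}$ pairs satisfy $j+k=2l+i$. If $m\le n^2$, then $M-l\le C\Lambda$. If $m>n^2$, then $l\le C\Lambda$. In either case,

$$
\mathrm{TV}^2\le Cc_0^2\{n^3\Lambda2^{-l(2-2\nu)}+n2^{-l}\}\le Cc_0^2 .
$$

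A small enough $c_0$ makes $\mathrm{TV}\le0.2$.

*The term $n^{-1/2}$.* Fix unit vectors $u_j$ and take $\omega=1$. Compare $(X,U,\beta)$ with $\{(1+s)X,(1+s)U,\beta/(1+s)\}$. In both models, $Z$ is generated from the original $X$ by the same mechanism. The Kullback–Leibler divergence is therefore at most $n$ times that between the laws of $(X,W)$ and $(X,(1+s)W)$, and so is $O(ns^2)$. Take $s=c_0/\sqrt n$ and apply Pinsker's inequality. ∎

*Proof of the lower bound in Theorem 3.* The terms $m^{-\nu}$ and $n^{-1/2}$ were obtained above for every $\nu$. It remains to obtain $n^{-\nu}$ when $m>n$. Use the same two hypotheses, with fixed unit vectors $u_j$ and $l=\lfloor\log_2n\rfloor$. Then $\delta\ge c_0n^{-\nu}$, and $(W,Z_1,\dots,Z_n)$ has the same law under both.

Draw independent $w_k\sim N(0,\tau^2I_n)$ once, and let

$$
Y(t_k)=Z_k\quad(k\le n),\qquad Y(t_k)=Z_k+(Z_1,\dots,Z_n)w_k\quad(k>n).
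$$

This transformation is lower triangular with unit diagonal. For every value of the $w_k$, the model thus belongs to $\mathcal Q(\nu,K)$.

The $n\times n$ data matrix $\mathbf Z_{\le n}$ is almost surely invertible. For $k>n$, the observed column equals $\mathbf Z_{\le n}(w_k+\mathbf Z_{\le n}^{-1}\mathbf Z_k)$. Given $(\mathbf W,\mathbf Z)$, removing these shifts changes the law by a total variation distance that tends to zero as $\tau\to\infty$. Without the shifts, the two hypotheses have the same law. Dominated convergence gives $\mathrm{TV}\le0.2$ for large $\tau$, and the two-point argument above applies. ∎

*Proof of Theorem 4(iii).* Choose $2^l\asymp n^3$. Make $u_j$ fixed for $j\le l$ and random for $j>l$. For $h=O(n^{-1/2})$, consider (S8) with

$$
W=(1-h)\xi+U,\qquad F_0=b\xi+\chi_0,\qquad F_k=a_k\xi+\chi_k\quad(k\ge1).
$$

Here $\xi,U,\chi_1,\dots,\chi_M$ are independent and standard Gaussian. The variable $\chi_0$ is jointly Gaussian with them and independent of $\xi$. We specify the remaining quantities in two ways:

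| | $b$ | $\operatorname{Var}\chi_0$ | $\operatorname{Cov}(\chi_0,U)$ | $\operatorname{Cov}(\chi_0,\chi_k)$ |
|---|---|---|---|---|
| I | $b_1=1+2h$ | $1$ | $2h$ | $0$ |
| II | $b_2=b_1+2h/(1-h)$ | $1+b_1^2-b_2^2$ | $0$ | $(b_1-b_2)a_k1\{k\le l\}$ |

Experiment II is model (2.1) with $X=(1-h)\xi$ and

$$
\beta(t_1)=\psi(h)=b_2/(1-h)=1+5h+O(h^2).
$$

Since $\nu<1/3$, we have $h2^{l\nu/2}\to0$, so $\operatorname{Cov}(\chi)\to I$ in operator norm. For good $u$, these models belong to the class and form a stable sequence with $\mathcal V_1=5$ and $\mathcal V_2=3$.

The covariance matrices of $(W,F)$ in the two experiments differ only in the entries $\Delta_{0k}=\Delta_{k0}=(b_2-b_1)a_k$, for $k>l$. By Lemma 2,

$$
\mathrm{TV}^2\le Cn^2h^2\sum_{k>l}2^{-k(1-2\nu)}=O(n^{1-3(1-2\nu)})\to0 .
$$

Experiment I can be simulated from the sample of $(\xi,W,Z_1)$ without knowing $h$. This three-dimensional Gaussian family has score $\xi e_1-\xi U+Ue_1$ at $h=0$, where $e_1=\chi_0+g_0$ has variance $2$. Its information is $5$, so the information bound for $\psi$ is $5^2/5=5$.

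By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), there is a finite set $\mathcal I$ such that, in Experiment I,

$$
\liminf_n\max_{\sqrt nh\in\mathcal I}P_h\{\sqrt n\,|\bar\beta(t_1)-\psi(h)|>x\sqrt5\}\ge P\{|N(0,1)|>x\}-\epsilon .
$$

The total variation bound transfers this inequality to Experiment II. Since $u$ is good with probability tending to one, we can choose for each $n$ a maximizing $h$ and a good $u$ that preserve it. ∎

## References

Anatolyev, S. and A. Mikusheva (2022). Factor models with many assets: strong factors, weak factors, and the two-pass procedure. *Journal of Econometrics 229*, 103–126.

Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium 5*, 111–150.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. *Journal of Econometrics 235*, 1893–1916.

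Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory 37*, 633–663.

Berrendero, J. R., A. Cuevas, and J. L. Torrecilla (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *Journal of the American Statistical Association 113*, 1210–1218.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A 50*, 381–393.

Cai, T. T., Z. Ma, and Y. Wu (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields 161*, 781–815.

Carroll, R. J., D. Ruppert, L. A. Stefanski, and C. M. Crainiceanu (2006). *Measurement Error in Nonlinear Models*. Chapman and Hall/CRC.

Chakraborty, A. and V. M. Panaretos (2017). Regression with genuinely functional errors-in-covariates. arXiv:1712.04290.

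Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica 51*, 1281–1304.

Datta, A. and H. Zou (2017). CoCoLasso for high-dimensional error-in-variables regression. *The Annals of Statistics 45*, 2400–2426.

Delaigle, A. and P. Hall (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society: Series B 74*, 267–286.

Kelly, B. and S. Pruitt (2015). The three-pass regression filter: a new approach to forecasting using many predictors. *Journal of Econometrics 186*, 294–316.

Klepper, S. and E. E. Leamer (1984). Consistent sets of estimates for regressions with errors in all variables. *Econometrica 52*, 163–183.

Leamer, E. E. (1987). Errors in variables in linear systems. *Econometrica 55*, 893–909.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

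Ramsay, J. and B. Silverman (2005). *Functional Data Analysis* (2nd ed.). Springer.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica 18*, 375–389.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal 41*, 463–501.

Sun, Y. and G. Y. Yi. Estimation and variable selection under the function-on-scalar linear model with covariate measurement error. *Statistica Sinica*, doi:10.5705/ss.202023.0100.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
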